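# FB-Muon: Linear Speedup for Decentralized Muon without Gradient Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon's matrix sign does not commute with averaging, and nodes that polarize their own momenta can stall at a non-stationary point. Existing convergent decentralized versions therefore average gradient information first, through a second stream of messages. We show that this order of operations is unnecessary. In FB-Muon, each node polarizes a private matrix, takes the step and mixes its model with its neighbors' models. It then feeds the displacement caused by mixing back into the private matrix. Only models are transmitted.

Suppose that $N$ local objectives are $L$-smooth from the operator norm to the nuclear norm, that their average has initial gap $\Delta$, and that the gradient noise has Frobenius variance at most $\sigma^2$. With one accelerated gossip round per iteration, FB-Muon reaches nuclear-norm stationarity $\epsilon\le\sqrt{L\Delta}$ in

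$$
\mathcal O\left(\frac{rL\Delta\sigma^2}{N\epsilon^4}+\frac{(N+r)L\Delta+r\zeta^2}{\sqrt{1-\lambda}\,\epsilon^2}\right)
$$

iterations. Here $r$ is the smaller matrix dimension, $\lambda$ is the mixing rate, and $\zeta$ measures heterogeneity at the initial point only. The leading term matches a known lower bound for gradient-only methods, which holds for small $\epsilon$ when the larger matrix dimension is sufficiently large.

If every local objective is bounded below, a variant attains the same leading term although a node's polar factor is both its entire update and its entire message. Finally, the factor $r$ in the lower-order term is real for FB-Muon. With exact gradients, exact averaging and sufficiently many nodes, every constant tuning needs $\Omega(r\zeta^2/\epsilon^2)$ iterations.

## 1 Introduction

In decentralized optimization, agents minimize a shared objective by computing on private data and communicating with their neighbors. We study the matrix problem

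$$
\min_{X\in\mathbb R^{m\times n}} f(X):=\frac1N\sum_{i=1}^N f_i(X),\tag{1}
$$

in which agent $i$ can query stochastic gradients of $f_i$ only.

Muon [2] moves along the polar factor $\operatorname{msgn}(M)$ of a momentum matrix $M$. A server can average the agents' momenta and polarize the result. If the agents polarize first, the averaged step is $\frac1N\sum_i\operatorname{msgn}(M_i)$, which can vanish far from stationarity.

Zhang, Kong, Geng and Huang [1] build their study of SUDA-Muon around this difficulty. They show that removing the gradient tracker from their method creates non-stationary fixed points. They also give a noisy quadratic on which locally polarized gradients gain nothing from additional nodes. From these examples they draw two design boundaries: tracking must precede polarization, and polarizing before averaging obstructs linear speedup. Both examples concern particular algorithms, so four questions remain.

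- **Q1:** Can decentralized Muon converge exactly on heterogeneous objectives when nodes exchange only their models?
- **Q2:** Can an average of locally polarized steps achieve linear speedup, with the optimal dependence on dimension?
- **Q3:** Is this still possible if models are never mixed and each node sends only the polar factor along which it moves?
- **Q4:** Which obstructions remain?

We answer these questions by placing the polarization inside a feedback loop. Our contributions are as follows.

- **C1:** We introduce FB-Muon (feedback Muon) and prove that feedback makes polarization and averaging approximately commute. On average over time, the mean of the local polar factors is almost as well aligned with the global momentum as that momentum's own polar factor. Under the smoothness and noise assumptions of [1], this gives exact convergence for every communication backbone with bounded lag (Proposition 3). This answers Q1.
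- **C2:** Under the same assumptions, the leading term of the iteration complexity is $rL\Delta\sigma^2/(N\epsilon^4)$ (Proposition 1). This term is optimal in the parameter range covered by the lower bound of Zhang and Lin [5]. This answers Q2.
- **C3:** If each $f_i$ is bounded below, a variant that sends only polar factors has the same leading term (Proposition 2). This answers Q3.
- **C4:** Invariance to rescaling the individual objectives prevents convergence, as observed for signSGD in [16], and feedback removes this invariance. What remains for FB-Muon is a lower-order cost of $r\zeta^2/\epsilon^2$. We prove that this cost is sharp for constant parameters, exact gradients, exact averaging and sufficiently many nodes (Proposition 4). This answers Q4 for our method.

The two counterexamples of [1] remain valid for the algorithms they address. Our results show that they do not extend to general design principles.

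## 2 Related Work

### 2.1 Muon in Centralized Training

The standard analysis of Muon adapts the momentum argument of Cutkosky and Mehta [7] to general norms [8]. Lemma 3 below is a version of that argument. Zhang and Lin [5] and Hübler, Pethick and Sra [6] prove dimension-dependent lower bounds in Muon's geometry. We use the bound of [5] to certify our leading term.

### 2.2 Heterogeneity Correction and Sign Methods

Corrections that sum to zero and are built from model differences are classical when the update is linear in the gradient. Examples include EXTRA [9], the SUDA family [10], SCAFFOLD [11] and ProxSkip [12]. Quasi-global momentum [13] places model differences in the momentum buffer. Sign feedback appears in dynamic average consensus [14], and energy arguments appear in passivity-based distributed optimization [15]. Our construction draws on these ideas. The new step is to show that such a correction still works when all information passes through the polarization, and that it recovers the full variance reduction from $N$ nodes.

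Safaryan and Richtárik [16] observed that distributed signSGD cannot detect a rescaling of the local objectives. Known repairs randomize the sign [16, 17], or use compressed messages to build a gradient estimate at a server, which then applies the sign or polar map [18, 19, 20]. Our nodes use deterministic polar factors directly as their steps.

### 2.3 Distributed Muon

SUDA-Muon [1] and DeMuon [3] transmit a gradient tracker as well as the model. The revised analysis of DeMuon proves linear speedup without explicit dimension factors, under a matrix-valued bound on the noise. It also notes that optimizing the leading terms of [1] gives $r^2L\Delta\sigma^2/(N\epsilon^4)$ [3, Remark 5].

Takezawa, Koloskova, Jiang and Stich [4] show that local Muon with plain model averaging can fail. Their FedMuon obtains linear speedup by also sending momenta to a server as control variates.

Linear speedup is thus known when gradient information is averaged before polarization. To our knowledge, ours is the first such guarantee for heterogeneous objectives without that exchange.

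## 3 Problem Formulation and Algorithm

### 3.1 Problem Setup

Let $N\ge2$ and $r=\min\{m,n\}$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. If $H=U\Sigma V^\top$ is a reduced SVD, then $\operatorname{msgn}(H)=UV^\top$, with $\operatorname{msgn}(0)=0$.

A bold letter denotes a stack $\mathbf A=\mathrm{col}\{A_1,\dots,A_N\}$ with mean $\bar A$. Matrices of size $N\times N$ act on the node index, and $J=\frac1N\mathbf 1\mathbf 1^\top$. We put

$$
\langle\!\langle\mathbf A,\mathbf B\rangle\!\rangle=\frac1N\sum_i\langle A_i,B_i\rangle,\qquad
\|\mathbf A\|_{\rm av}=\frac1N\sum_i\|A_i\|,\qquad
\|\mathbf A\|_{*,\rm av}=\frac1N\sum_i\|A_i\|_*.
$$

For an $N\times N$ matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. A mixing matrix $W$ is always nonnegative, symmetric and doubly stochastic, with $\lambda:=\|W-J\|_2<1$.

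### 3.2 Algorithm Description

The design starts from the identity

$$
\|\bar M\|_*=\min_{\mathbf Y:\ \bar Y=0}\ \frac1N\sum_i\|M_i+Y_i\|_*.
$$

A projected subgradient step for this problem changes $Y_i$ by a multiple of $\bar S-S_i$, where $S_i=\operatorname{msgn}(M_i+Y_i)$. A node can observe this difference without any extra message. It is proportional to the gap between the step that the node proposed and the step that averaging produced.

**Algorithm 1 (FB-Muon).** Choose a stepsize $\alpha>0$, a momentum parameter $\beta\in[0,1)$ and a gain $\rho>0$. Initialize $X_i^0=X^0$ and $M_i^0=Y_i^0=0$. For $k=0,1,\dots$, each node does the following.

1. **Polarize.** Set $H_i^k=M_i^k+Y_i^k$ and $S_i^k=\operatorname{msgn}(H_i^k)$.
2. **Average.** Pass the step $-\alpha S_i^k$ to a communication backbone and receive $X_i^{k+1}$. For plain gossip, $X_i^{k+1}=\sum_jW_{ij}(X_j^k-\alpha S_j^k)$.
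3. **Measure the displacement.** Set $D_i^k=X_i^k-\alpha S_i^k-X_i^{k+1}$.
4. **Feed it back.** Draw a stochastic gradient $G_i^{k+1}$ at $X_i^{k+1}$ and set

$$
Y_i^{k+1}=Y_i^k+\rho D_i^k,\qquad M_i^{k+1}=\beta\,(M_i^k+\rho D_i^k)+(1-\beta)\,G_i^{k+1}.
$$

The matrices $G_i$, $M_i$, $Y_i$ and $H_i$ never leave node $i$.

**Algorithm 2 (polar-only FB-Muon).** Each node sends $S_i^k$ to its neighbors. Steps 2 and 3 are replaced by

$$
X_i^{k+1}=X_i^k-\alpha S_i^k,\qquad D_i^k=\frac\alpha2\sum_jW_{ij}\,(S_j^k-S_i^k).
$$

For both algorithms we write

$$
\theta=1-\beta,\qquad \eta=\rho\alpha,\qquad Z^k=X^0-\alpha\sum_{t<k}\bar S^t,\qquad R_i^k=X_i^k-Z^k.
$$

Thus $Z^k$ moves along the average of the local polar factors, and $\mathbf R^k$ measures disagreement.

**Remark 1.** The matrix $H_i^k$ need not approach the global momentum. Take exact gradients, plain gossip and $f_i=c_if$, where the $c_i$ are positive with mean one. All polar factors then coincide, the feedback is zero, and $H_i^k=c_i\bar H^k$ for every $k$.

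### 3.3 Assumptions

**Assumption 1 (smoothness and lower boundedness).** For all $i$, $X$ and $X'$,

$$
\|\nabla f_i(X)-\nabla f_i(X')\|_*\le L\|X-X'\|.
$$

Moreover, $f(X^0)-\inf f\le\Delta<\infty$.

Let $\zeta$ and $\delta$ be constants such that

$$
\frac1N\sum_i\|\nabla(f_i-f)(X^0)\|_F^2\le\zeta^2,\qquad
\|\nabla(f_i-f)(X)-\nabla(f_i-f)(X')\|\le\delta\|X-X'\|.
$$

These impose no further restriction: $\zeta$ concerns a single point, and $\delta=2L$ is always valid.

**Assumption 2 (stochastic oracle).** Let $\mathcal F^k$ contain everything determined before $\mathbf G^k$ is drawn. Given $\mathcal F^k$, the errors $\xi_i^k=G_i^k-\nabla f_i(X_i^k)$ are independent across nodes, have mean zero, and satisfy $\mathbb E[\|\xi_i^k\|_F^2\mid\mathcal F^k]\le\sigma^2$.

Let $\sigma_*$ be any constant such that, for every finite sequence of deterministic weights $c_t$,

$$
\mathbb E\Big\|\sum_tc_t\bar\xi^t\Big\|_*\le\sigma_*\Big(\frac1N\sum_tc_t^2\Big)^{1/2}.\tag{2}
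$$

By orthogonality of the errors, $\sigma_*=\sqrt r\,\sigma$ is always valid. If $\mathbb E[(\xi_i^k)^\top\xi_i^k\mid\mathcal F^k]\preceq\Sigma$ for a fixed matrix $\Sigma$, as in [3], one can take $\sigma_*=\operatorname{tr}\Sigma^{1/2}$. This follows from Jensen's inequality in the form $\mathbb E\|A\|_*\le\operatorname{tr}(\mathbb E A^\top A)^{1/2}$.

**Assumption 3 (backbone with bounded lag; Algorithm 1 only).** The backbone is causal. There are constants $\tau$ and $\tau_{\rm op}$ such that, for every $\alpha$, every $k$ and all adaptively chosen inputs with $\|S_i^t\|\le1$,

$$
\mathbb E\|\mathbf R^k\|_{*,\rm av}\le r\tau\alpha,\qquad \mathbb E\|\mathbf R^k\|_{\rm av}\le\tau_{\rm op}\alpha.
$$

The first bound implies the second with $\tau_{\rm op}=r\tau$. The second implies the first with $\tau=\tau_{\rm op}$. Section 4.4 computes these constants for standard backbones.

## 4 Theoretical Analysis and Structural Consequences

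### 4.1 Statement of Main Results

We measure stationarity and consensus together:

$$
\mathcal G_K=\frac1K\sum_{k<K}\mathbb E\Big[\|\nabla f(Z^k)\|_*+L\|\mathbf R^k\|_{\rm av}\Big].
$$

By smoothness, $\mathcal G_K$ also bounds the average of $\mathbb E\|\nabla f(X_i^k)\|_*$ over nodes and iterations. The complexity bounds below hide only absolute constants.

**Proposition 1 (linear speedup without tracking).** Let Assumptions 1–3 hold and let $0<\epsilon\le\sqrt{L\Delta}$. With the parameters in (14), Algorithm 1 achieves $\mathcal G_K\le\epsilon$ for

$$
K=\mathcal O\left(
\frac{L\Delta\sigma_*^2}{N\epsilon^4}
+\frac{L\Delta\sigma\sqrt{r(1+\tau)}}{\epsilon^3}
+\frac{(1+\tau_{\rm op})L\Delta}{\epsilon^2}
+\frac{r(1+\tau)(\delta\Delta+\zeta^2)}{\epsilon^2}\right).\tag{3}
$$

In particular, it suffices to take

$$
K=\mathcal O\left(\frac{rL\Delta\sigma^2}{N\epsilon^4}+(1+\tau)\,\frac{(N+r)L\Delta+r\zeta^2}{\epsilon^2}\right).\tag{4}
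$$

For every mixing matrix $W$, there is a backbone that uses one gossip of one matrix per iteration and has $\tau\le7/\sqrt{1-\lambda}$.

**Proposition 2 (polar factors as the only messages).** Let Assumptions 1 and 2 hold, and suppose that every $f_i$ is bounded below. Let $\Delta'\ge\Delta$ be an upper bound on $f(X^0)-\frac1N\sum_i\inf f_i$, and let $0<\epsilon\le\sqrt{L\Delta}$. With the parameters in (15), Algorithm 2 achieves $\mathcal G_K\le\epsilon$ for

$$
K=\mathcal O\left(\frac{L\Delta\sigma_*^2}{N\epsilon^4}
+\frac{r\log N}{1-\lambda}\cdot\frac{L\Delta'\,(\sigma+\sqrt{L\Delta'})}{\epsilon^3}\right).\tag{5}
$$

**Optimality of the leading term.** Theorem 3.1 of [5], with $p=2$, gives absolute constants $c,c',C>0$ with the following property. Suppose that

$$
\epsilon\le c'\min\{\sqrt{L\Delta},\sigma\},\qquad
\max\{m,n\}\ge C\,\frac{L\Delta}{\epsilon^2}\Big(\log\big(3+\tfrac{L\Delta}{\epsilon^2}\big)+2\log\big(3+\tfrac\sigma\epsilon\big)\Big).
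$$

Then every randomized method that observes only stochastic gradients needs at least $c\,rL\Delta\sigma^2/\epsilon^4$ queries, in the worst case, to reach $\mathbb E\|\nabla f\|_*\le\epsilon$. The hard oracle satisfies $\mathbb E\|\xi\|_*^2\le\sigma^2$, and hence Assumption 2.

Give this instance to every node. An iteration makes $N$ queries, so in this range the first term of (4) cannot be improved, even with a server.

### 4.2 Basic Properties of the Norms and the Matrix Sign

We use the duality inequality $|\langle A,B\rangle|\le\|A\|_*\|B\|$ and the comparisons

$$
\|A\|\le\|A\|_F\le\sqrt r\,\|A\|,\qquad \|A\|_F\le\|A\|_*\le\sqrt r\,\|A\|_F.\tag{6}
$$

Assumption 1 gives the descent inequality

$$
f(X')\le f(X)+\langle\nabla f(X),X'-X\rangle+\frac L2\|X'-X\|^2.
$$

Minimizing over $X'$ yields $\|\nabla f(X)\|_*^2\le2L(f(X)-\inf f)$. The same holds for any $f_i$ that is bounded below.

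The upper bounds use only two properties of the polarization:

$$
\|S_i^k\|\le1,\qquad\langle H_i^k,S_i^k\rangle\ge\kappa\|H_i^k\|_*.\tag{7}
$$

The exact matrix sign has $\kappa=1$. Proposition 3 allows any $\kappa\in(0,1]$, so it also covers inexact polarization rules, which may differ between nodes.

**Lemma 1 (alignment; compare [1, Lemma 1]).** If $(H,S)$ satisfies (7), then every matrix $A$ satisfies

$$
\langle A,S\rangle\ge\kappa\|A\|_*-2\|A-H\|_*.
$$

*Proof.* We have $\langle A,S\rangle\ge\kappa\|H\|_*-\|A-H\|_*$ and $\|H\|_*\ge\|A\|_*-\|A-H\|_*$. ∎

**Remark 2 (other geometries).** The proofs of Propositions 1–3 apply verbatim to any norm and dual norm satisfying (6), when the assumptions and $\mathcal G_K$ are stated in those norms. For the entrywise maximum norm, $r=mn$ and $S_i^k$ is the entrywise sign, with ties broken to $+1$. Algorithm 2 then sends exactly one bit per entry to each neighbor.

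### 4.3 Proof Ingredients and Main Proofs

#### An Energy Inequality for the Feedback Loop

The difference between the two orders of operations is measured by

$$
\langle\!\langle\mathbf H,\mathbf S\rangle\!\rangle-\langle\bar H,\bar S\rangle.
$$

For exact polarization, the first term is at least $\|\bar H\|_*$, which is the alignment a server would obtain. The second term is the alignment of the averaged step. The next lemma shows that their difference telescopes, up to controlled errors.

Let $\Lambda$ be a symmetric $N\times N$ matrix with $0\preceq\Lambda\preceq I$ and kernel $\operatorname{span}\{\mathbf 1\}$. Using its pseudoinverse, define

$$
(\mathbf A,\mathbf B)=\langle\!\langle\mathbf A,\Lambda^+\mathbf B\rangle\!\rangle,\qquad|\mathbf A|^2=(\mathbf A,\mathbf A).
$$

**Lemma 2 (energy inequality).** Let Assumption 2 hold. Let $\mathbf g^k$ be square integrable and $\mathcal F^k$-measurable. Let $\mathbf S^k$ be $\mathcal F^{k+1}$-measurable, with $\|S_i^k\|\le1$. Starting from zero, define

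$$
\hat{\mathbf M}^{k+1}=\beta(\hat{\mathbf M}^k-\eta\Lambda\mathbf S^k)+\theta(\mathbf g^{k+1}+\boldsymbol\xi^{k+1}),\qquad
\hat{\mathbf Y}^{k+1}=\hat{\mathbf Y}^k-\eta\Lambda\mathbf S^k.\tag{8}
$$

Put $\hat{\mathbf H}^k=\hat{\mathbf M}^k+\hat{\mathbf Y}^k$ and $\mathbf d^k=(I-J)(\mathbf g^{k+1}-\mathbf g^k)$. The mean $\mu^k$ of $\hat{\mathbf H}^k$ satisfies

$$
\mu^0=0,\qquad\mu^{k+1}=\beta\mu^k+\theta(\bar g^{k+1}+\bar\xi^{k+1}).\tag{9}
$$

Moreover, there are random variables $V^k\ge0$ with $V^0=|\mathbf g^0|^2/\eta$ such that

$$
\begin{aligned}
\mathbb E\big[\langle\!\langle\hat{\mathbf H}^k,\mathbf S^k\rangle\!\rangle-\langle\mu^k,\bar S^k\rangle\big]
\le{}&\mathbb E\Big[V^k-V^{k+1}+\frac{(\hat{\mathbf H}^k,\mathbf d^k)}\eta+\frac{2|\mathbf d^k|^2}{\eta\theta}\Big]\\
&+2r\eta+\frac{\|\Lambda^+\|_2\,\theta^2\sigma^2}{2\eta}.
\end{aligned}\tag{10}
$$

*Proof.* Since $J\Lambda=0$, the stack $\hat{\mathbf Y}^k$ has mean zero. Averaging (8) gives (9).

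**Step 1: the energy.** Define

$$
\mathbf P^k=(I-J)\mathbf g^k+\hat{\mathbf Y}^k,\qquad
\mathbf Q^k=(I-J)(\hat{\mathbf M}^k-\mathbf g^k),\qquad
V^k=\frac{|\mathbf P^k|^2+|\mathbf Q^k|^2}{2\eta}.
$$

Then $\mathbf P^k+\mathbf Q^k=(I-J)\hat{\mathbf H}^k$, and $V^0$ has the stated value. Drop the index $k$, and put $\mathbf u=\eta\Lambda\mathbf S$ and $\mathbf Q'=\mathbf Q-\mathbf u-\mathbf d$. By (8),

$$
\mathbf P^{k+1}=\mathbf P-\mathbf u+\mathbf d,\qquad
\mathbf Q^{k+1}=\beta\mathbf Q'+\theta(I-J)\boldsymbol\xi^{k+1}.
$$

**Step 2: the noise.** The stack $\mathbf Q'$ is $\mathcal F^{k+1}$-measurable, and $\beta^2\le1-\theta$. Hence

$$
\mathbb E|\mathbf Q^{k+1}|^2\le(1-\theta)\,\mathbb E|\mathbf Q'|^2+\|\Lambda^+\|_2\,\theta^2\sigma^2.
$$

**Step 3: the remaining terms.** Expanding the squares gives

$$
|\mathbf P^{k+1}|^2+|\mathbf Q'|^2-|\mathbf P|^2-|\mathbf Q|^2
=-2(\hat{\mathbf H},\mathbf u)+2(\mathbf P-\mathbf Q,\mathbf d)+2|\mathbf u|^2+2|\mathbf d|^2.
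$$

Substitute $\mathbf P-\mathbf Q=(I-J)\hat{\mathbf H}-2\mathbf Q'-2\mathbf u-2\mathbf d$. The right side becomes

$$
-2(\hat{\mathbf H},\mathbf u)+2(\hat{\mathbf H},\mathbf d)-4(\mathbf Q',\mathbf d)+4|\mathbf u|^2-2|\mathbf u+\mathbf d|^2.
$$

We discard the last term. The damping from Step 2 controls the third term, because

$$
-4(\mathbf Q',\mathbf d)-\theta|\mathbf Q'|^2\le4|\mathbf d|^2/\theta.
$$

Finally, $\Lambda^+\Lambda=I-J$ gives

$$
(\hat{\mathbf H},\mathbf u)=\eta\big(\langle\!\langle\hat{\mathbf H},\mathbf S\rangle\!\rangle-\langle\mu,\bar S\rangle\big),\qquad
|\mathbf u|^2=\eta^2\langle\!\langle\mathbf S,\Lambda\mathbf S\rangle\!\rangle\le r\eta^2.
$$

Combining these estimates and dividing by $2\eta$ proves (10). ∎

The individual nodes' noise enters (10) only through $\theta^2\sigma^2/\eta$. A term of size $\sigma\sqrt\theta$ would prevent linear speedup, and no such term appears.

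#### Descent along the Global Momentum

Define

$$
\mathcal N=\frac{\sqrt{2L\Delta}}{\theta K}+\frac{L\alpha}\theta+\sigma_*\sqrt{\frac\theta N}.
$$

**Lemma 3.** Let Assumptions 1 and 2 hold, and let $\|\bar S^k\|\le1$. Let $\mu^k$ satisfy (9), and put $b^k=\mathbb E\|\bar g^k-\nabla f(Z^k)\|_*$. For every $T\le K$,

$$
\sum_{k<T}\mathbb E\|\mu^k-\nabla f(Z^k)\|_*\le K\mathcal N+\sum_{k<T}b^k,\tag{11}
$$

$$
\sum_{k<T}\mathbb E\langle\mu^k,\bar S^k\rangle\le\frac{f(X^0)-\mathbb Ef(Z^T)}\alpha+K\mathcal N+\sum_{k<T}b^k.\tag{12}
$$

*Proof.* Unrolling (9) gives

$$
\begin{aligned}
\mu^k-\nabla f(Z^k)={}&-\beta^k\nabla f(X^0)+\sum_{t=1}^k\beta^{k-t+1}\big(\nabla f(Z^{t-1})-\nabla f(Z^t)\big)\\
&+\theta\sum_{t=1}^k\beta^{k-t}\bar\xi^t+\theta\sum_{t=1}^k\beta^{k-t}\big(\bar g^t-\nabla f(Z^t)\big).
\end{aligned}
$$

Take expected nuclear norms and sum over $k<T$. We use $\|Z^t-Z^{t-1}\|\le\alpha$ for the second term. For the third we use (2) and $\theta^2/(1-\beta^2)\le\theta$. The four terms contribute at most

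$$
\frac{\sqrt{2L\Delta}}\theta,\qquad\frac{TL\alpha}\theta-TL\alpha,\qquad T\sigma_*\sqrt{\frac\theta N},\qquad\sum_{k<T}b^k.
$$

This proves (11), with $TL\alpha$ to spare. The descent inequality gives

$$
\langle\mu^k,\bar S^k\rangle\le\frac{f(Z^k)-f(Z^{k+1})}\alpha+\frac{L\alpha}2+\|\mu^k-\nabla f(Z^k)\|_*.
$$

Summing proves (12), since the spare term absorbs $TL\alpha/2$. ∎

For server-based Muon, $\bar S^k=\operatorname{msgn}(\mu^k)$ and $b^k=0$. Lemma 3 then gives the familiar stationarity bound $\Delta/(\alpha K)+2\mathcal N$, which serves as our benchmark.

#### Backbone Analysis

**Lemma 4 (effect of lag).** Run Algorithm 1 under Assumptions 1–3, with $\|S_i^k\|\le1$. Define $\hat{\mathbf H}^k$ by (8), using the algorithm's own $\mathbf S^k$ and $\boldsymbol\xi^k$, with $\Lambda=I-J$ and $g_i^k=\nabla f_i(Z^k)$. Then

$$
\mathbb E\|\mathbf H^k-\hat{\mathbf H}^k\|_{*,\rm av}\le3r\tau\eta+L\tau_{\rm op}\alpha.
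$$

*Proof.* Since $X_i^k=Z^k+R_i^k$ and $Z^{k+1}=Z^k-\alpha\bar S^k$,

$$
\rho\mathbf D^k=-\eta(I-J)\mathbf S^k+\rho(\mathbf R^k-\mathbf R^{k+1}).
$$

As $\mathbf R^0=0$, summation gives $\mathbf Y^k-\hat{\mathbf Y}^k=-\rho\mathbf R^k$. Put

$$
B_i^k=\nabla f_i(X_i^k)-\nabla f_i(Z^k),\qquad \mathbf F^k=\mathbf M^k-\hat{\mathbf M}^k+\beta\rho\mathbf R^k.
$$

Subtracting the two momentum recursions gives

$$
\mathbf F^0=0,\qquad\mathbf F^{k+1}=\beta\mathbf F^k+\theta(\beta\rho\mathbf R^k+\mathbf B^{k+1}).
$$

By induction, $\mathbb E\|\mathbf F^k\|_{*,\rm av}\le r\tau\eta+L\tau_{\rm op}\alpha$. The claim follows from $\mathbf H^k-\hat{\mathbf H}^k=\mathbf F^k-(1+\beta)\rho\mathbf R^k$. ∎

#### Proofs of the Main Convergence Results

**Proposition 3 (approximate commutation and stationarity).** Run Algorithm 1 under Assumptions 1–3, with directions satisfying (7) and with $\rho>\delta/\kappa$. Let $\mu^k$ be the mean of the stack $\hat{\mathbf H}^k$ in Lemma 4, and put

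$$
\mathcal E=(2+6\tau)r\eta+\frac{\theta^2\sigma^2}{2\eta}+\frac{\zeta^2}{\eta K}+2L\tau_{\rm op}\alpha+\frac{4\delta}\rho\cdot\frac{L\alpha}\theta.
$$

Then

$$
\frac1K\sum_{k<K}\mathbb E\langle\mu^k,\bar S^k\rangle\ge\Big(\kappa-\frac\delta\rho\Big)\frac1K\sum_{k<K}\mathbb E\|\mu^k\|_*-\mathcal E,
$$

and consequently

$$
\Big(\kappa-\frac\delta\rho\Big)\frac1K\sum_{k<K}\mathbb E\|\nabla f(Z^k)\|_*\le\frac\Delta{\alpha K}+2\mathcal N+\mathcal E.\tag{13}
$$

*Proof.* Let $h^k=\mathbb E\|\hat{\mathbf H}^k\|_{*,\rm av}$. Lemmas 1 and 4 give

$$
\mathbb E\langle\!\langle\hat{\mathbf H}^k,\mathbf S^k\rangle\!\rangle\ge\kappa h^k-6r\tau\eta-2L\tau_{\rm op}\alpha.
$$

In Lemma 2 we have $\Lambda^+=I-J$, $V^0\le\zeta^2/\eta$, and

$$
d_i^k=\nabla(f_i-f)(Z^{k+1})-\nabla(f_i-f)(Z^k).
$$

Thus $\|d_i^k\|\le\delta\alpha$ and $\|d_i^k\|_*\le2L\alpha$. By duality,

$$
\frac1\eta\,\mathbb E(\hat{\mathbf H}^k,\mathbf d^k)\le\frac\delta\rho\,h^k,\qquad|\mathbf d^k|^2\le2L\delta\alpha^2.
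$$

Summing (10) and using $V^K\ge0$ gives

$$
\Big(\kappa-\frac\delta\rho\Big)\sum_{k<K}h^k\le\sum_{k<K}\mathbb E\langle\mu^k,\bar S^k\rangle+K\mathcal E.
$$

The first claim follows because $h^k\ge\mathbb E\|\mu^k\|_*$. Since $\bar g^k=\nabla f(Z^k)$, we have $b^k=0$, so (11) and (12) give (13). ∎

Consider exact polarization with the schedules $\alpha\propto K^{-3/4}$ and $\theta\propto K^{-1/2}$ of [1], and take $\rho\propto K^{1/4}$. For a fixed problem and backbone, $\mathcal E=\mathcal O(K^{-1/2})$ and $\delta/\rho\to0$. The coefficient of $K^{-1/4}$ in our bound is therefore exactly that of the server benchmark.

*Proof of Proposition 1.* Put $e=\epsilon/40$. Reading division by zero as $+\infty$, choose

$$
\begin{gathered}
\eta=\frac e{r(1+\tau)},\qquad
\theta=\min\Big\{1,\ \frac{Ne^2}{\sigma_*^2},\ \frac{\sqrt{\eta e}}\sigma\Big\},\\
K=\Big\lceil\max\Big\{\frac{L\Delta}{\theta e^2},\ \frac{\tau_{\rm op}L\Delta}{e^2},\ \frac{2\delta\Delta+\zeta^2}{\eta e}\Big\}\Big\rceil,\qquad
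\alpha=\frac\Delta{eK},\qquad\rho=\frac\eta\alpha.
\end{gathered}\tag{14}
$$

Then $\delta/\rho\le\frac12$ and $L\tau_{\rm op}\alpha\le e$. Each of the three terms of $\mathcal N$ is at most $e$, where the first uses $\epsilon\le\sqrt{L\Delta}$. The five terms of $\mathcal E$ are at most $6e$, $e/2$, $e$, $2e$ and $2e$. Hence (13) with $\kappa=1$ gives

$$
\mathcal G_K\le2(e+6e+11.5e)+e\le\epsilon.
$$

The value of $K$ in (14) satisfies (3). To obtain (4), take $\sigma_*=\sqrt r\,\sigma$, $\delta=2L$ and $\tau_{\rm op}=r\tau$, and use

$$
\frac{2\sigma\sqrt{r(1+\tau)}}\epsilon\le\frac{r\sigma^2}{N\epsilon^2}+N(1+\tau).
$$

The last assertion is Lemma 5(c) below. ∎

*Proof of Proposition 2.* Algorithm 2 has no backbone, so consensus must come from the feedback itself.

**Step 1: parameters.** Let $\Lambda=(I-W)/2$ and $\Gamma=\|\Lambda^+\|_\infty$. By symmetry, $\Gamma\ge\|\Lambda^+\|_2\ge1$ and $\|\Lambda^+\mathbf A\|_{\rm av}\le\Gamma\|\mathbf A\|_{\rm av}$. Also,

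$$
\Lambda^+=2\sum_{s\ge0}(W^s-J),\qquad\|W^s-J\|_\infty\le\min\{2,\sqrt N\lambda^s\}.
$$

Splitting the sum at $s=\lceil\log N/(1-\lambda)\rceil$ gives $\Gamma=\mathcal O(\log N/(1-\lambda))$.

Put $e=\epsilon/120$ and $\nu=\sigma+\sqrt{L\Delta'}$, and choose

$$
\begin{gathered}
\eta=\frac er,\qquad
\theta=\min\Big\{1,\ \frac{Ne^2}{\sigma_*^2},\ \frac e{\sigma\sqrt{r\Gamma}}\Big\},\\
K=\Big\lceil\max\Big\{\frac{L\Delta}{\theta e^2},\ \frac{r\Gamma L\Delta'\nu}{e^3}\Big\}\Big\rceil,\qquad
\alpha=\frac\Delta{eK},\qquad\rho=\frac\eta\alpha.
\end{gathered}\tag{15}
$$

This $K$ satisfies (5). As before, $L\alpha/\theta\le e$ and $\mathcal N\le3e$. Moreover,

$$
a:=\frac{\Gamma L}\rho\le\frac e\nu\le\frac1{120}.
$$

Define

$$
\phi^k=\mathbb Ef(Z^k)-\frac1N\sum_i\inf f_i,\qquad
\Phi=\max\{\Delta',\phi^0,\dots,\phi^K\},\qquad q=\sqrt{2\Phi/\Delta'}.
$$

The number $\Phi$ is finite because the steps are bounded. For $T\le K$, put

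$$
h_T=\frac1{Ke}\sum_{k<T}\mathbb E\|\mathbf H^k\|_{*,\rm av},\qquad
x_T=\frac L{Ke}\sum_{k<T}\mathbb E\|\mathbf R^k\|_{\rm av}.
$$

**Step 2: descent.** Here $\rho\mathbf D^k=-\eta\Lambda\mathbf S^k$. The actual variables of Algorithm 2 therefore satisfy (8) with $g_i^k=\nabla f_i(X_i^k)$. Each node moves by at most $\alpha$ per iteration, so

$$
\|(\Lambda^+\mathbf d^k)_i\|\le\Gamma L\alpha,\qquad|\mathbf d^k|^2\le\Gamma L^2\alpha^2.
$$

We also have

$$
V^0\le\frac{2\Gamma L\Delta'}\eta,\qquad b^k\le L\,\mathbb E\|\mathbf R^k\|_{\rm av},\qquad\langle\!\langle\mathbf H^k,\mathbf S^k\rangle\!\rangle=\|\mathbf H^k\|_{*,\rm av}.
$$

By (15),

$$
\mathcal N+\frac{V^0}K+\frac{2aL\alpha}\theta+2r\eta+\frac{\Gamma\theta^2\sigma^2}{2\eta}
\le3e+\frac e{60}+\frac e{60}+2e+\frac e2\le6e.
$$

Sum (10) over $k<T$, apply (12), and divide by $Ke$. Since $\alpha Ke=\Delta$, we obtain

$$
(1-a)h_T+\frac{\phi^T-\phi^0}\Delta\le6+x_T.\tag{16}
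$$

**Step 3: consensus.** The updates imply $\mathbf Y^k=\rho\Lambda\mathbf X^k$ and $Z^k=\bar X^k$. Hence $\rho\mathbf R^k=\Lambda^+(\mathbf H^k-\mathbf M^k)$. Unrolling $\mathbf M^k$ gives

$$
\rho\mathbf R^k=\Lambda^+\Big(\mathbf H^k-\theta\sum_{t=1}^k\beta^{k-t}\mathbf G^t\Big)+\eta(I-J)\sum_{t<k}\beta^{k-t}\mathbf S^t.\tag{17}
$$

Each block of the last term has operator norm at most $2\eta/\theta$. Since $\|\nabla f_i\|_*^2\le2L(f_i-\inf f_i)$, Jensen's inequality gives, for $t\le K$,

$$
\mathbb E\|\mathbf G^t\|_{\rm av}\le\sqrt{2L\Phi}+\sigma+L\,\mathbb E\|\mathbf R^t\|_{\rm av}\le q\nu+L\,\mathbb E\|\mathbf R^t\|_{\rm av}.
$$

Take expected norms in (17), sum over $k<T$, and multiply by $L/(\rho Ke)$. Using $a\nu\le e$ and $L\alpha/\theta\le e$, we get

$$
(1-a)x_T\le ah_T+q+2.\tag{18}
$$

**Step 4: closing the bound.** Add twice (18) to (16). As $a\le1/6$,

$$
\frac{h_T+x_T}2+\frac{\phi^T-\phi^0}\Delta\le10+2q\qquad\text{for all }T\le K.
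$$

Since $\phi^0\le\Delta'$ and $\Delta\le\Delta'$, it follows that $\Phi\le(11+2q)\Delta'$. Thus $q^2\le22+4q$, and so $q\le8$.

Now take $T=K$ and use $\phi^K-\phi^0\ge-\Delta$. This gives $h_K+x_K\le54$. Finally, $\|\mu^k\|_*\le\|\mathbf H^k\|_{*,\rm av}$ and (11) yield

$$
\mathcal G_K\le e\,(h_K+3+2x_K)\le111e\le\epsilon.\qquad∎
$$

### 4.4 Modular Axis: Backbone Choices

The communication scheme enters Proposition 1 only through its lags. Part (c) of the next lemma uses the accelerated averaging of Liu and Morse [21], driven by a new input in every round.

**Lemma 5.** Assumption 3 holds for the following backbones.

(a) *Exact averaging:* $\tau=\tau_{\rm op}=0$.

(b) *Plain gossip:* $\tau=\lambda/(1-\lambda)$ and $\tau_{\rm op}=\mathcal O(\log N/(1-\lambda))$.

(c) *Accelerated gossip:* $\tau=7/\sqrt{1-\lambda}$ for the recursion

$$
\mathbf U^{k+1}=\mathbf X^k-\alpha\mathbf S^k,\qquad
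\mathbf X^{k+1}=(1+z^2)\,W'\mathbf U^{k+1}-z^2(\mathbf U^k-\alpha\mathbf S^k),
$$

where $\mathbf U^0=\mathbf X^0$, $W'=(I+W)/2$, $\lambda'=(1+\lambda)/2$ and $z=\lambda'/(1+\sqrt{1-\lambda'^2})$.

(d) *Local steps with exact model averaging every $T$ iterations:* $\tau=\tau_{\rm op}=2T$.

*Proof.* Part (a) is immediate. For (d), $R_i^k$ is a sum of fewer than $T$ terms $-\alpha(S_i^t-\bar S^t)$, each of norm at most $2\alpha$.

In (b) and (c), linearity gives $\mathbf R^k=-\alpha\sum_{t<k}(\Pi_{k-t}-J)\mathbf S^t$ for fixed matrices $\Pi_s$. By (6), we may take

$$
\tau=\sum_{s\ge1}\|\Pi_s-J\|_2,\qquad\tau_{\rm op}=\sum_{s\ge1}\|\Pi_s-J\|_\infty.
$$

For (b), $\Pi_s=W^s$. The first sum is geometric, and the second was bounded in Step 1 of the preceding proof.

For (c), $\Pi_s=p_s(W')$, where

$$
p_{-1}=p_0=1,\qquad p_{s+1}(w)=(1+z^2)\,w\,p_s(w)-z^2p_{s-1}(w).
$$

In particular, $p_s(1)=1$. Every other eigenvalue of $W'$ equals $\lambda'\cos\psi$ for some $\psi\in[0,\pi/2]$. Since $(1+z^2)\lambda'=2z$, the recursion has the solution

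$$
p_s(\lambda'\cos\psi)=z^s\left(\frac{\cos((s+\frac12)\psi)}{\cos(\psi/2)}+(1-z)\frac{\sin s\psi}{\sin\psi}\right),
$$

interpreted by continuity at $\psi=0$. Therefore $\|\Pi_s-J\|_2\le z^s(\sqrt2+(1-z)s)$, and these bounds sum to at most $(\sqrt2+1)/(1-z)$. Finally,

$$
1-z\ge\tfrac12\sqrt{1-\lambda'^2}\ge\sqrt{(1-\lambda)/8},
$$

and $(\sqrt2+1)\sqrt8<7$. ∎

Part (c) and (4) give the bound in the abstract. The other parts allow two comparisons with methods that transmit gradient information.

**Local steps.** With backbone (d) and $\sigma_*=\sqrt r\,\sigma$, the first three terms of (3) are

$$
\frac{rL\Delta\sigma^2}{N\epsilon^4}+\frac{L\Delta\sigma\sqrt{rT}}{\epsilon^3}+\frac{TL\Delta}{\epsilon^2}.
$$

This is the full-participation complexity of FedMuon [4, Theorem 2], apart from its initialization terms. FB-Muon sends half as many matrices per round and pays the fourth term of (3).

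**Plain gossip.** The stepsize term $2L\tau_{\rm op}\alpha$ in Proposition 3 is linear in the lag. The corresponding term for DeMuon is $(1+3\tau_{\rm op})^2L\alpha$ [3, Theorem 2]. However, DeMuon's bound contains no explicit factor $r$, so neither bound dominates the other.

### 4.5 Internal Boundary: Local Scale Invariance

The counterexamples of [1] satisfy Assumptions 1 and 2, so Proposition 1 applies to them. To see why the feedback is needed, we recall the argument of Safaryan and Richtárik [16] in our setting.

Call a method *locally scale invariant* if, with exact gradients, the law of its output is unchanged when each $f_i$ is multiplied by its own positive constant. The no-tracking variant of [1] has this property. So do Algorithms 1 and 2 if $\rho$ is set to zero.

**Example 1.** Let $N=2$, $X^0=0$ and $x=X_{11}$. Take

$$
f_1=\frac{c_1}2(x-1)^2,\qquad f_2=\frac{c_2}2(x+1)^2.
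$$

The choices $(c_1,c_2)=(L,L/3)$ and $(L/3,L)$ give gradient norms $\frac L3|2x-1|$ and $\frac L3|2x+1|$. These sum to at least $2L/3$ at every point. A locally scale invariant method has the same output law on both instances. On one of them, its expected gradient norm is therefore at least the initial value $L/3$, however long it runs.

Tracking breaks this invariance by adding gradients from different nodes. Feedback breaks it by adding $\rho D_i^k$, whose scale is common to all nodes. Either mechanism suffices.

### 4.6 External Boundary: The Cost Relative to a Server

With exact gradients, server-based Muon needs $\mathcal O(L\Delta/\epsilon^2)$ iterations regardless of $\zeta$. With exact averaging and $\delta=0$, our bound (3) becomes $\mathcal O((L\Delta+r\zeta^2)/\epsilon^2)$. The additional term cannot be removed by tuning.

**Proposition 4 (the additional term is sharp for Algorithm 1).** Let $0<\epsilon\le\min\{\zeta/4,\sqrt{L\Delta}\}$, let $N\ge\zeta^2/\epsilon^2$ be even, and let

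$$
1\le K<\frac{r\zeta^2}{60\epsilon^2}.
$$

For every constant choice of $(\alpha,\beta,\rho)$, there is an instance of (1) with parameters $L,\Delta,\zeta$ and $\sigma=\delta=0$ on which Algorithm 1 with exact averaging satisfies $\|\nabla f(Z^k)\|_*=\epsilon$ for all $k\le K$.

*Proof.* Let $X^0=0$, and let $\varphi$ satisfy $\varphi'(t)=\epsilon+L\min\{t,0\}$. For a matrix $A$ with $\|A\|_*=1$ and numbers $c_i$ with mean zero, define

$$
f_i(X)=\varphi(\langle A,X\rangle)+c_i\langle A,X\rangle.
$$

These functions are $L$-smooth and have $\delta=0$. The initial gap is $\epsilon^2/(2L)\le\Delta$.

As long as the iterates satisfy $\langle A,Z^t\rangle\ge0$, the global gradient is $\epsilon A$ and

$$
H_i^k=(1-\beta^k)(\epsilon+c_i)A-\eta\sum_{t=1}^{k-1}(1+\beta^{k-t})(S_i^t-\bar S^t).\tag{19}
$$

Here we used $S_i^0=0$. Put $\eta_0=3(1-\beta^K)\epsilon/r$.

**Case 1: $\eta>\eta_0$, and the feedback oscillates.** Let $E$ be the $m\times n$ matrix with ones on its main diagonal and zeros elsewhere, and take $A=E/r$. Give $c_i=2\epsilon$ to half of the nodes and $c_i=-2\epsilon$ to the rest. The initial heterogeneity is $2\epsilon/\sqrt r\le\zeta$.

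We claim that the two groups use the directions $\pm(-1)^{k+1}E$ for $1\le k\le K$. Suppose that this holds before time $k$. The model has then not moved, and (19) gives

$$
H_+^k=\Big(\frac{3(1-\beta^k)\epsilon}r-\eta w_k\Big)E,\qquad
H_-^k=\Big(-\frac{(1-\beta^k)\epsilon}r+\eta w_k\Big)E,
$$

where $w_k=\sum_{t=1}^{k-1}(-1)^{t+1}(1+\beta^{k-t})$.

The weights $1+\beta^{k-t}$ are nondecreasing in $t$. Pairing consecutive terms shows that $w_k\le0$ for odd $k$ and $w_k\ge1$ for even $k$. The two coefficients therefore have signs $(+,-)$ for odd $k$. Because $\eta>\eta_0$, they have signs $(-,+)$ for even $k$. This proves the claim, so $Z^k=0$ for all $k\le K$.

**Case 2: $\eta\le\eta_0$, and the feedback is too slow.** Let $A$ be the matrix whose only nonzero entry is $A_{11}=1$. Since $N\ge\zeta^2/\epsilon^2$, we can choose

$$
p\in[4\epsilon^2/\zeta^2,\ 5\epsilon^2/\zeta^2]
$$

with $pN$ an integer. Note that $p<\frac12$. Give $c_i=2\epsilon(1-p)/p$ to a minority of $pN$ nodes, and $c_i=-2\epsilon$ to the rest. The $c_i$ have mean zero and mean square $4\epsilon^2(1-p)/p\le\zeta^2$.

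Since $(1-\beta^k)/k$ is nonincreasing in $k$, for $1\le k\le K$ we have

$$
4\eta pk\le\frac{12pK}r(1-\beta^k)\epsilon<(1-\beta^k)\epsilon.\tag{20}
$$

We claim that the minority uses the direction $A$ and the majority uses $-A$ for $1\le k\le K$. Suppose that this holds before time $k$. Then $\bar S^t=(2p-1)A$ for $1\le t<k$, so $\langle A,Z^t\rangle$ is nondecreasing and (19) applies.

For a majority node, the coefficient of $A$ in (19) is at most $-(1-\beta^k)\epsilon+4\eta pk$. For a minority node, it is at least $(1-\beta^k)\epsilon/p-4\eta k$. By (20), the first is negative and the second is positive. This proves the claim. The iterates therefore stay in the region where $\nabla f=\epsilon A$. ∎

For $\zeta^2=L\Delta$, in the setting of Proposition 4, optimally tuned FB-Muon thus has worst-case complexity $\Theta(rL\Delta/\epsilon^2)$. This is a factor $r$ above the server bound. When the stochastic term dominates (4), the two bounds have the same order.

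## 5 Conclusion

Under standard smoothness and variance assumptions, decentralized Muon needs no gradient tracker, either for exact convergence or for linear speedup. Feeding the averaging displacement back into the polarization makes the non-commutation error telescope up to lower-order terms. The leading term of the resulting bound is that of server-based Muon, for every backbone with bounded lag. When the local objectives are bounded below, the same leading complexity is attained with polar factors as the only messages.

We do not claim that the lower-order terms are optimal among all algorithms, and Proposition 4 concerns only Algorithm 1 with constant parameters. It remains open whether a time-varying gain can reduce the factor $N+r$ in (4) to a logarithm. The results are theoretical, and we report no experiments.
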